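\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand\NN{\mathbb{N}}
\newcommand\RR{\mathbb{R}}
\newcommand\ZZ{\mathbb{Z}}
\newcommand\cF{\mathcal{F}}
\newcommand\cG{\mathcal{G}}
\newcommand\cH{\mathcal{H}}
\newcommand\cM{\mathcal{M}}
\newcommand\cO{\mathcal{O}}
\newcommand\cS{\mathcal{S}}
\newcommand\one{\mathbf{1}}
\newcommand\tmix{t_{\mathrm{mix}}}

\begin{document}

\title[A mixing dichotomy for Markov bases]{A mixing dichotomy for Markov bases of hierarchical models}
\author{Claude}
\date{Autonomous unpublished manuscript}
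\subjclass[2020]{Primary: 60J10, 62R01, Secondary: 05C81, 13P25, 62H17}
\keywords{Random walks, Markov bases, hierarchical models, mixing times}

\begin{abstract}
We fix a hierarchical log-linear model, let the number of levels of some variables grow, and bound the levels of the others. For the hypergeometric distribution, exactly one of two things happens. Either, for every bound, every minimal Markov basis mixes on every fiber in time polynomial in the sample size and the number of cells. Or, once the bound is large enough, there are fibers on which every walk that proposes its moves independently of the current table needs exponential time, even if the moves are adapted to the fiber. The first case occurs precisely when the growing variables are nested in every irreducible induced subcomplex. If all variables grow, this means that the model is decomposable. Assuming $\mathrm{NP}\neq\mathrm{RP}$, we also determine when an arbitrary algorithm can sample the fibers in polynomial time for every bound. This class is strictly larger. The four-cycle model with two opposite growing variables has Markov bases of bounded degree and an efficient exact sampler, but with six levels for the other two variables it falls into the exponential case.
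\end{abstract}
\maketitle

\section{Introduction}

An exact test for a log-linear model compares an observed contingency table with the other tables that have the same sufficient statistics. These tables form a \emph{fiber} $\{u\in\NN^D: Au=b\}$, and the test needs samples from the \emph{hypergeometric distribution} $\pi(u)\propto 1/\prod_i u_i!$ on it. Diaconis and Sturmfels~\cite{DS} proposed to draw them with a random walk whose steps come from a \emph{Markov basis}, a finite subset of $\ker_\ZZ(A)$ that connects every fiber. Markov bases are best understood for \emph{hierarchical models}, where $A$ computes the margins indexed by a simplicial complex $\Delta$. Their degree stays bounded when $\Delta$ is decomposable~\cite{Dobra}, when only one variable has many levels~\cite{SS,HS}, and more generally when the variables with many levels are pairwise non-adjacent~\cite{HiS}. For $n\times n\times 3$ tables with fixed two-way margins, they are arbitrarily complicated~\cite{DO-markov}. These results concern connectivity and do not say how long the walk has to run.

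Windisch~\cite{W} studied this question for the uniform distribution. He showed that, for a fixed matrix, a fixed Markov basis cannot mix in time polylogarithmic in the size of a dilated fiber, and that adapting the moves to the right-hand side repairs this. Other remedies in fixed dimension are given in~\cite{Eng,SW}. In growing dimension he found a second obstacle: a large set of moves can be slow because almost all proposals are rejected~\cite[Section~5]{W}. This raises the question for which models there is \emph{any} set of moves, adapted to the fiber or not, that mixes in polynomial time as the table grows. We answer it for hierarchical models and the hypergeometric distribution.

Let $\Delta$ be a simplicial complex with $f$ facets on a set $V$ of variables, and let $U\subseteq V$ be the set of \emph{growing} variables. A table format is \emph{$c$-bounded} if every variable outside $U$ has at most $c$ levels. We write $D$ for the number of cells and $N$ for the sample size. The complex $\Delta$ is \emph{reducible} if $V=V_1\cup V_2$ for proper subsets $V_1,V_2$ such that $V_1\cap V_2$ is a face and every face lies in $V_1$ or in $V_2$. Two variables are \emph{nested} if one of them belongs to every facet that contains the other.

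\begin{defn}\label{d:conflict}
A \emph{conflict} of $(\Delta,U)$ is a pair $\{X,Y\}\subseteq U$ that lies in an irreducible induced subcomplex of $\Delta$ and is not nested in that subcomplex. The conflict is \emph{adjacent} if $\{X,Y\}\in\Delta$.
\end{defn}

A \emph{fiber walk} draws a move from an arbitrary distribution on $\ker_\ZZ(A)$ and makes a reversible step along it (Definition~\ref{d:walk}). The distribution may depend on the fiber, but not on the current table. Our main result is the following dichotomy.

\begin{thm}\label{t:main}
Fix $\Delta$ and $U$, and equip all fibers with the hypergeometric distribution.
\begin{enumerate}
\item[(i)] If $(\Delta,U)$ has no conflict, then for every $c$ there is a constant $C$ with the following property. For every $c$-bounded format and every Markov basis $\cM$, the Metropolis walk with moves $\cM$ has mixing time at most $|\cM|^2(N+D)^C$ on every fiber. If $\cM$ is minimal, then $|\cM|\le D^C$.
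\item[(ii)] If $(\Delta,U)$ has a conflict, then there are $\epsilon>0$ and a sequence of fibers of $2^f$-bounded format, with $N\to\infty$ and $D\in\cO(N^2)$, on which every fiber walk has mixing time at least $e^{\epsilon N}$.
\end{enumerate}
\end{thm}

Thus, in the worst case over all fibers, either all minimal Markov bases mix in polynomial time or no adaptation of the moves helps. If all variables grow, the first case consists exactly of the decomposable models (Corollary~\ref{c:decomposable}). For irreducible $\Delta$, the theorem also holds for the uniform distribution (Corollary~\ref{c:uniform}). Part (ii) needs no complexity assumption, and computational hardness does not explain it, since hardness has a different criterion.

\begin{thm}\label{t:sampling}
Fix $\Delta$ and $U$, and consider randomized algorithms that receive a table of $c$-bounded format and run in expected time polynomial in $N+D$.
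\begin{enumerate}
\item[(i)] If $(\Delta,U)$ has no adjacent conflict, then for every $c$ such an algorithm samples exactly from the hypergeometric distribution on the fiber of the table.
\item[(ii)] If $(\Delta,U)$ has an adjacent conflict and $c\ge 2^f$, then no such algorithm comes within total variation distance $1/4$ of this distribution on all inputs, unless $\mathrm{NP}=\mathrm{RP}$.
\end{enumerate}
\end{thm}

The four-cycle with two opposite growing variables separates the two theorems. Its Markov bases are finite up to symmetry by the independent set theorem of Hillar and Sullivant~\cite[Theorem~4.7]{HiS}, and its fibers can be sampled efficiently. Nevertheless, some of its fibers split into two phases that no fiber walk crosses in subexponential time (Example~\ref{ex:fourcycle}). In particular, the independent set theorem has no analogue for mixing times.

Most earlier results in growing dimension concern two-way tables. We mention the polynomial mixing bounds for a constant number of rows~\cite{CDGJM} and for binary tables~\cite{FQW}, the random transposition chain for the hypergeometric distribution~\cite{Simper}, and the recent exact uniform sampler for arbitrary margins~\cite{OpenAI}. Exponential lower bounds are known for particular sets of moves, such as switches on perfect matchings (see~\cite{DJM}) and the Graver basis in~\cite[Section~5]{W}. The latter example is the origin of the way we use rejections. The hardness of three-way tables with a bounded side is due to De Loera and Onn~\cite{DO-complexity,DO-slim}, and Lemma~\ref{l:universal} rests on a $0/1$ variant of their universality theorem. Our upper bound uses the encoding argument of Jerrum and Sinclair~\cite{JS} and a bound on Graver bases from~\cite{KLO}. Its main ingredient, Lemma~\ref{l:lp}, plays the role of the balanced almost uniform permutations of Morris and Sinclair~\cite{MS}, but keeps the balance exactly and is proved with a random linear program.

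The theorems have the following limits. The exponent $C$ is far too large for practical use. The bounds are polynomial in $N$, not in $\log N$, so Theorem~\ref{t:main}(i) does not assert rapid mixing in the polylogarithmic sense of~\cite{W}. We do not classify the models with a conflict for each small value of $c$, nor the reducible models under the uniform distribution.

\subsection*{Conventions and Notation}
We write $\NN=\{0,1,\dots\}$ and $[n]=\{1,\dots,n\}$. The empty set and all singletons of $V$ are faces of $\Delta$, and $\Delta_W=\{F\in\Delta:F\subseteq W\}$ is the subcomplex induced on $W$. A \emph{format} assigns a finite non-empty set $L_Z$ of levels to each $Z\in V$. We put $L_W=\prod_{Z\in W}L_Z$, so that $D=|L_V|$. A \emph{table} is a vector $u\in\NN^{L_V}$. Its \emph{margin} $u_W\in\NN^{L_W}$ arises by summing out the variables outside $W$, and $u!$ is the product of the factorials of its entries. The $0/1$ matrix $A$ maps $u$ to its margins on the facets of $\Delta$. Fibers are non-empty and have sample size $N=\|u\|_1\ge1$. We abbreviate $\nu=N+D\ge2$ and $B=V\setminus U$. For real vectors, $g\sqsubseteq h$ means that $g_i$ lies between $0$ and $h_i$ for all $i$. Constants hidden in $\cO(\cdot)$ depend only on $\Delta$, $U$, and $c$.

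\section{Random walks on fibers}

In this section, $\pi$ is the hypergeometric or the uniform distribution on a fiber $\cF$, extended by zero outside $\cF$. We give one criterion for fast mixing and one for slow mixing. Neither criterion involves a particular set of moves.

\begin{defn}\label{d:walk}
A \emph{fiber walk} on $\cF$ is a Markov chain with transition matrix $P=\sum_m\mu(m)P_m$, where $\mu$ is a probability distribution on $\ker_\ZZ(A)$ and each $P_m$ is a $\pi$-reversible transition matrix on $\cF$ with $P_m(u,u')=0$ unless $u'-u\in\ZZ m$. The \emph{Metropolis walk} with a finite set of moves $\cM$ draws $m$ uniformly from $\pm\cM$, goes from $u$ to $u+m$ with probability $\frac12\min\{1,\pi(u+m)/\pi(u)\}$, and otherwise stays at $u$.
\end{defn}

\begin{example}
Grouping $m$ with $-m$ shows that the Metropolis walk is a fiber walk. For uniform $\pi$, it is the lazy version of the simple walk of~\cite{W}. Further fiber walks are the simple walks with the adapted Markov bases of~\cite[Section~4]{W}, the heat-bath walks of~\cite{SW}, and the walks with random combinations of a lattice basis of~\cite{HAT}.
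\end{example}

The \emph{mixing time} $\tmix$ of a chain $P$ is the least $t$ such that, from every start, the distribution after $t$ steps has total variation distance at most $1/4$ from $\pi$. For $\cS\subset\cF$, let
\[
Q(\cS)=\sum_{u\in\cS,\,u'\notin\cS}\pi(u)P(u,u'),\qquad
\Phi=\min_{0<\pi(\cS)\le1/2}\frac{Q(\cS)}{\pi(\cS)}.
\]
For $|\cF|\ge2$, we use the standard bounds~\cite[Chapters~7, 12, and 13]{LPW}
\begin{equation}\label{e:cheeger}
\frac1{4\Phi}\le\tmix\le\Big\lceil\frac{2}{\Phi^2}\log\frac{4}{\min_{u\in\cF}\pi(u)}\Big\rceil.
\end{equation}
The first holds whenever $\pi$ is stationary. The second holds if $P$ is irreducible and reversible and all $P(u,u)\ge1/2$.

\begin{defn}\label{d:routing}
A \emph{$(k,\rho)$-routing} of $\cF$, where $k\in\NN$, is a random finite sequence of tables in $\cF$ such that
\begin{itemize}
\item the first and the last table are independent with law $\pi$,
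\item consecutive tables have $\|\cdot\|_1$-distance at most $2k$, and
\item each $z\in\cF$ occurs in the sequence with probability at most $\rho\,\pi(z)$.
\end{itemize}
\end{defn}

\begin{lemma}\label{l:routing}
Suppose that every fiber of $A$ has a $(k,\nu^{C_0})$-routing. Then the Metropolis walk with any Markov basis $\cM$ satisfies $\tmix\le|\cM|^2\nu^{C}$ on every fiber, where $C$ depends only on $k$ and $C_0$. If $\cM$ is minimal, then $|\cM|\le D^{2k}$.
\end{lemma}
\begin{proof}
Call $m\in\ker_\ZZ(A)$ \emph{short} if $\|m\|_1\le2k$. A short vector is a sum of $k$ differences of unit vectors, so there are at most $D^{2k}$ of them.

Let $z,z'\in\cF$ have a short difference, and let $w$ be their entrywise minimum. Then $z-w$ and $z'-w$ have the same margins and sample size at most $k$. Connect them with moves from $\pm\cM$ and add $w$ to all tables of this path. This gives a path from $z$ to $z'$ that uses only short moves from $\pm\cM$. For each table $u$ on it, $u-z$ is short and $u!\le N^kw!\le N^kz!$, so that $\pi(u)\ge N^{-k}\pi(z)$.

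The routings show that short steps connect every fiber. By the previous paragraph, the short moves of $\cM$ then form a Markov basis. This proves the claim on minimal bases.

Now let $\cS\subset\cF$ with $0<\pi(\cS)\le1/2$, and let $\partial\cS$ consist of the tables in $\cS$ from which a short step leads to $\cF\setminus\cS$. A routing that starts in $\cS$ and ends outside $\cS$ visits $\partial\cS$. Hence $\pi(\cS)/2\le\nu^{C_0}\pi(\partial\cS)$. For each $z\in\partial\cS$, the path above contains a step from some $u\in\cS$ to some $u'\notin\cS$, and
\[
\pi(u)P(u,u')=\frac{\min\{\pi(u),\pi(u')\}}{2\,|{\pm}\cM|}\ge\frac{\pi(z)}{4|\cM|N^k}.
\]
Since $u-z$ is short, each step is charged by at most $D^{2k}$ tables $z$. Therefore $\Phi^{-1}\le8|\cM|N^kD^{2k}\nu^{C_0}$. Finally, $\pi(u)\ge D^{-N}$ on $\cF$, because the positive integers $N!/u!$ with $u\in\cF$ sum to at most $D^N$. Now apply~\eqref{e:cheeger}.
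\end{proof}

On a fiber that consists of $0/1$ tables, the hypergeometric distribution is uniform. All our slow fibers are of this kind.

\begin{defn}\label{d:bottleneck}
A \emph{$\delta$-bottleneck} of a finite set $\cF\subset\ZZ^D$ is a subset $\cS$ with $|\cS|=|\cF|/2$ such that, for every $m\in\ZZ^D$,
\[
|\{u\in\cS: u+m\in\cF\setminus\cS\}|\le\delta|\cF|.
\]
\end{defn}

\begin{lemma}\label{l:bottleneck}
If a fiber of $0/1$ tables has a $\delta$-bottleneck, then every fiber walk on it satisfies $\tmix\ge1/(16\delta)$.
\end{lemma}
\begin{proof}
If two distinct $0/1$ tables differ by an element of $\ZZ m$, they differ by $\pm m$. Thus $Q(\cS)\le2\delta$ holds for every $P_m$, and hence for $P$. So $\Phi\le4\delta$, and~\eqref{e:cheeger} applies.
\end{proof}

\section{Routing in models without conflicts}

We first construct routings when the growing variables are pairwise nested, and then glue routings along faces. For the first step, we pass from a table $u$ to a table $v$ by exchanging their slices in a random order. The margins have to be preserved at all times, and yet the set of exchanged slices should reveal almost nothing about $u$ and $v$. The following lemma achieves both. Its point is that the bound in (c) does not depend on the vectors.

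\begin{lemma}\label{l:lp}
Let $a_1,\dots,a_n\in\RR^r$. There is a random continuous map $t:[0,1]\to[0,1]^n$ with $t(0)=0$ and $t(1)=\one$ such that:
\begin{enumerate}
\item[(a)] $\sum_it_i(\tau)a_i=\tau\sum_ia_i$ for all $\tau$.
\item[(b)] For all $\tau$, at most $r+1$ entries of $t(\tau)$ lie in $(0,1)$.
\item[(c)] For each $T\subseteq[n]$, the probability that $T=\{i:t_i(\tau)=1\}$ for some $\tau$ is at most
\[
q_n(T):=(10n^3)^{r+1}\binom{n}{|T|}^{-1}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $H$ be the span of the vectors $\hat a_i=(a_i,1)$ and let $d=\dim H$, so $1\le d\le r+1$. The polytope
\[
P_\tau=\Big\{t\in[0,1]^n:\sum_i(t_i-\tau)\hat a_i=0\Big\}
\]
contains $\tau\one$, and $P_0=\{0\}$ and $P_1=\{\one\}$. Let $\xi_1,\dots,\xi_n$ be independent logistic random variables, that is, $\Pr(\xi_i>\theta)=1/(1+e^\theta)$. We maximize $\sum_i\xi_it_i$ over $P_\tau$.

Call $R\subseteq[n]$ a basis if $(\hat a_i)_{i\in R}$ is a basis of $H$. Let $\lambda_R$ be the linear form on $H$ with $\lambda_R(\hat a_i)=\xi_i$ for $i\in R$. Almost surely, $\xi_i\neq\lambda_R(\hat a_i)$ for all bases $R$ and all $i\notin R$. The dual program minimizes
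\[
\tau\sum_i\lambda(\hat a_i)+\sum_i\max\{0,\xi_i-\lambda(\hat a_i)\}
\]
over the linear forms $\lambda$ on $H$. This function is affine on the cells of the arrangement of the hyperplanes $\lambda(\hat a_i)=\xi_i$, and these cells contain no lines. So its minimum is attained at a vertex, which is some $\lambda_R$. By complementary slackness, every optimal $t\in P_\tau$ satisfies, for this $R$ and all $i\notin R$,
\begin{equation}\label{e:slack}
t_i=\begin{cases}1&\text{if }\xi_i>\lambda_R(\hat a_i),\\0&\text{if }\xi_i<\lambda_R(\hat a_i).\end{cases}
\end{equation}
The equations of $P_\tau$ determine the other entries. Hence the optimum $t(\tau)$ is unique and satisfies (a) and (b). Conversely, a point of $P_\tau$ that satisfies~\eqref{e:slack} for some basis is optimal. So the graph of $\tau\mapsto t(\tau)$ is a finite union of compact sets, and the map is continuous.

The event that $|\xi_i|\le\log(4n)$ for all $i$ has probability at least $1-2n/(4n+1)>1/2$. Our random map is $t$ conditioned on this event.

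For (c), we first work without this conditioning. Fix $T$ and a basis $R$. We may assume that there are a number $\tau$ and a point $s\in P_\tau$ with $\{i:s_i=1\}=T$ and $s_i\in\{0,1\}$ for $i\notin R$, since otherwise $T$ never occurs with the basis $R$. Fix one such pair $(\tau,s)$. Fix also values of $\xi_i$ for $i\in R$ with $|\xi_i|\le\log(4n)$. They determine $\theta_i=\lambda_R(\hat a_i)$ and $p_i=1/(1+e^{\theta_i})$ for all $i\in[n]$. By~\eqref{e:slack}, the conditional probability that $T$ occurs with the basis $R$ is at most
\[
\prod_{i\notin R}p_i^{s_i}(1-p_i)^{1-s_i}\le(4n+1)^d\prod_{i=1}^np_i^{s_i}(1-p_i)^{1-s_i}.
\]
Here we used that $p_i$ and $1-p_i$ are at least $1/(4n+1)$ for $i\in R$. Now $p_i/(1-p_i)=e^{-\theta_i}$, and $\sum_i(s_i-\tau)\theta_i=0$ because $s\in P_\tau$. Therefore
\[
\prod_{i=1}^np_i^{s_i}(1-p_i)^{1-s_i}=\prod_{i=1}^np_i^{\tau}(1-p_i)^{1-\tau}\le e^{-nh(\tau)},
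\]
where $h(\tau)=-\tau\log\tau-(1-\tau)\log(1-\tau)$. As $h$ is concave, $h(\tau)\ge h(j/n)$ for $j=\lfloor\tau n\rfloor$ or for $j=\lceil\tau n\rceil$. From $\tau n=\sum_is_i$ we get $|T|\le j\le|T|+d$, and so
\[
e^{nh(\tau)}\ge\binom nj\ge n^{-d}\binom n{|T|}.
\]
There are at most $n^d$ bases, and the conditioning costs a factor of at most $2$. Since $2n^{2d}(4n+1)^d\le(10n^3)^{r+1}$, this proves (c).
\end{proof}

Assume now that any two variables of $U$ are nested in $\Delta$ and that the format is $c$-bounded. Then we can write $U=\{X_1,\dots,X_p\}$ so that every facet meets $U$ in a set $\{X_1,\dots,X_j\}$ with $0\le j\le p$. Consider the rooted tree whose nodes of depth $j$ are the elements of $L_{X_1}\times\dots\times L_{X_j}$, and in which the parent of a node is obtained by deleting its last entry. It has at most $(p+1)D$ nodes. Every leaf carries $r:=|L_B|\le c^{|V|}$ cells. For $w\in\RR^{L_V}$ and a node $\alpha$, let $w[\alpha]\in\RR^{L_B}$ be the sum of the slices of $w$ at the leaves below $\alpha$. Every row of $A$ \emph{belongs} to a node $\alpha$, in the sense that it computes a sum of some entries of $w[\alpha]$. At most $fr$ rows belong to each node.

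\begin{lemma}\label{l:round}
In this situation, there is $\kappa\in\cO(1)$ such that for every $w\in\ZZ^{L_V}$ there is an integer vector $g\sqsubseteq w$ with $Ag=Aw$ and $\|g\|_1\le\kappa\|Aw\|_1$.
\end{lemma}
\begin{proof}
The Graver basis of a matrix consists of the $\sqsubseteq$-minimal non-zero vectors of its integer kernel. A matrix has \emph{dual treedepth} at most $d$ if its rows can be arranged in a rooted forest with at most $d$ rows on each path from a root to a leaf, such that any two rows with non-zero entries in a common column lie on one such path. By a theorem of Kouteck\'y, Levin, and Onn~\cite{KLO}, see also~\cite[Theorem~9]{BKKPS}, the $\|\cdot\|_1$-norm of the Graver basis elements of a $0/1$ matrix is bounded by a function of its dual treedepth.

Replace each node of our tree by a path formed by the rows that belong to it. This shows that the matrix $(A\,|\,I)$, with $I$ the identity, has dual treedepth at most $(p+1)fr$. Let $\kappa$ be the resulting bound. Write $(w,-Aw)$ as a sum of Graver basis elements of $(A\,|\,I)$ that are all $\sqsubseteq(w,-Aw)$. At most $\|Aw\|_1$ summands have a non-zero second component. The sum $g$ of their first components has the required properties.
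\end{proof}

\begin{prop}\label{p:nested}
If any two variables of $U$ are nested in $\Delta$, then every fiber of $c$-bounded format has an $(\cO(1),\nu^{\cO(1)})$-routing. This holds for the hypergeometric and for the uniform distribution.
\end{prop}
\begin{proof}
Draw $u,v\in\cF$ independently from $\pi$ and put $m=v-u$.

\emph{A path of real tables.} For every inner node $\alpha$ independently, let $t^\alpha$ be the map of Lemma~\ref{l:lp} for the vectors $m[\beta]$, where $\beta$ runs over the $n_\alpha\le D$ children of $\alpha$. For $\tau\in[0,1]$, define numbers $s_\alpha$ from the root downwards: the root gets $\tau$, and a child $\beta$ of $\alpha$ gets $s_\beta=t^\alpha_\beta(s_\alpha)$. Let $w(\tau)$ have the slice $s_\beta m[\beta]$ at each leaf $\beta$. By Lemma~\ref{l:lp}(a) and induction from the leaves upwards,
\[
w(\tau)[\alpha]=s_\alpha m[\alpha]\qquad\text{for all nodes }\alpha.
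\]
Every row of $A$ belongs to a node and $Am=0$, so $Aw(\tau)=0$. Moreover, $w(\tau)\sqsubseteq m$, and $w$ runs continuously from $0$ to $m$.

\emph{Patterns.} Let $0<\tau<1$ and call $\alpha$ \emph{active} if $0<s_\alpha<1$. An inactive node passes its value on to all its descendants. By Lemma~\ref{l:lp}(b), the active nodes thus form a subtree that contains the root and has at most $K=(r+2)^p$ nodes. A \emph{pattern} $\Pi$ is a subtree with these two properties, together with a set $T_\alpha$ of children of $\alpha$ for each inner node $\alpha$ of the whole tree that lies in the subtree. The pattern at time $\tau$ consists of the active nodes and the sets $T_\alpha$ of their children $\beta$ with $s_\beta=1$.

The maps $t^\alpha$ are independent given $u$ and $v$. So, for all $u$ and $v$, a given pattern occurs at some time with conditional probability at most $q(\Pi):=\prod_\alpha q_{n_\alpha}(T_\alpha)$. There are at most $((p+1)D)^K$ subtrees to choose from, and $\sum_Tq_n(T)=(n+1)(10n^3)^{r+1}$. Hence
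\begin{equation}\label{e:patterns}
\sum_\Pi q(\Pi)\le\nu^{\cO(1)}.
\end{equation}
Let $[u,v]_\Pi$ be the table that agrees with $v$ at the leaves that lie in or below some $T_\alpha$, and with $u$ at all other leaves. If $\Pi$ is the pattern at time $\tau$, then $u+w(\tau)$ agrees with $[u,v]_\Pi$ outside the at most $rK$ cells of the active leaves.

\emph{Rounding.} Let $w'$ arise from $w(\tau)$ by rounding all entries down. Then $w'\sqsubseteq m$ and $\|w'-w(\tau)\|_1\le rK$. Each column of $A$ has $f$ ones, so $\|Aw'\|_1\le frK$. Take $g$ from Lemma~\ref{l:round} for $w'$ and put $z(\tau)=u+w'-g$. Then $z(\tau)-u\sqsubseteq m$ and $Az(\tau)=Au$. In particular, $z(\tau)\in\cF$. Also
\[
\|z(\tau)-u-w(\tau)\|_1\le K':=\lceil rK(1+\kappa f)\rceil.
\]
Let $\ell\ge1$ be minimal such that $\|w(j/\ell)-w((j-1)/\ell)\|_1\le1$ for all $j\in[\ell]$. Our routing is the sequence
\[
u,\ z(1/\ell),\ \dots,\ z((\ell-1)/\ell),\ v.
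\]
Its steps have norm at most $2K'+1$.

\emph{Congestion.} Fix $z\in\cF$. For a pattern $\Pi$, let $\Omega_\Pi$ be the set of pairs $(u,v)\in\cF^2$ such that $z-u\sqsubseteq v-u$ and $z$ differs from $[u,v]_\Pi$ in at most $K''=rK+K'$ cells. If $z$ is an inner term of the sequence, then some pattern $\Pi$ with $(u,v)\in\Omega_\Pi$ occurs.

Encode $(u,v)\in\Omega_\Pi$ by the table $z'=u+v-z\in\cF$. In every cell, the entries of $z$ and $z'$ lie between those of $u$ and $v$ and have the same sum. Hence $z!\,z'!\le u!\,v!$, and $\pi(u)\pi(v)\le\pi(z)\pi(z')$ for both distributions. There are at most $(D(N+1))^{K''}$ possibilities for $[u,v]_\Pi$. Together with $\Pi$ and $u+v=z+z'$, this table determines $u$ and $v$. Summing over $z'$ gives
\[
\sum_{(u,v)\in\Omega_\Pi}\pi(u)\pi(v)\le(D(N+1))^{K''}\pi(z).
\]
So $z$ occurs with probability at most $\big(2+(D(N+1))^{K''}\sum_\Pi q(\Pi)\big)\pi(z)$, and~\eqref{e:patterns} finishes the proof.
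\end{proof}

We turn to gluing. For the rest of this section, all distributions are hypergeometric. Let $\Delta$ be reducible with $V=V_1\cup V_2$ and $S=V_1\cap V_2\in\Delta$. A fiber $\cF$ of $\Delta$ determines fibers $\cF_i$ of $\Delta_{V_i}$, with distributions $\pi_i$, such that $u\in\cF$ if and only if $u_{V_1}\in\cF_1$ and $u_{V_2}\in\cF_2$. All tables of these three fibers have the same margin $b_S$ on $S$.

Fix a sequence $s_1,\dots,s_N$ in $L_S$ whose table of counts is $b_S$. Let $G$ be the group of permutations $\sigma$ of $[N]$ with $s_{\sigma(j)}=s_j$ for all $j$. A \emph{listing} of $u_i\in\cF_i$ is a sequence $x^i_1,\dots,x^i_N$ in $L_{V_i}$ whose table of counts is $u_i$ and in which $x^i_j$ restricts to $s_j$. For two listings and $\sigma\in G$, the cells $x^1_j$ and $x^2_{\sigma(j)}$ combine to a cell of $L_V$. Let $J(x^1,x^2,\sigma)\in\cF$ be the table of counts of these $N$ cells. The next lemma is a form of the classical factorization of the hypergeometric distribution, compare~\cite[Chapter~4]{Lauritzen}.

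\begin{lemma}\label{l:join}
Let $u\in\cF$, let $x^i$ be any listing of $u_i=u_{V_i}$ for $i=1,2$, and let $\sigma$ be uniform in $G$. Then
\[
\pi(u)=\pi_1(u_1)\,\pi_2(u_2)\,\Pr\big(J(x^1,x^2,\sigma)=u\big).
\]
\end{lemma}
\begin{proof}
There are $u_1!/u!$ ways to extend $x^1$ to a sequence in $L_V$ with table of counts $u$, and each arises from exactly $u_2!$ permutations in $G$. So the last factor equals $u_1!\,u_2!/(u!\,|G|)$, and the right-hand side is proportional to $1/u!$. It sums to one over $\cF$.
\end{proof}

Markov bases of reducible models are obtained by lifting the moves of the two parts and adding swaps~\cite{DoS}. The same can be done with routings, and the congestion only adds up.

\begin{prop}\label{p:glue}
Let $k\ge2$. If $\cF_i$ has a $(k,\rho_i)$-routing for $i=1,2$, then $\cF$ has a $(k,\rho_1+\rho_2+N)$-routing.
\end{prop}
\begin{proof}
Draw the two routings independently and erase loops, so that no table occurs twice in either. In each step, the removed and the added observations have the same margin on $S$. We can therefore choose listings along both sequences such that consecutive listings differ in at most $k$ positions. Independently of this, draw independent uniform elements $\sigma,\eta\in G$. By a fixed rule, write $\eta=\eta_1\cdots\eta_N$, where each $\eta_j$ is a transposition in $G$ or the identity.

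The new sequence consists of tables $J(x^1,x^2,\sigma')$ and has three stages. First, $x^1$ runs through its listings, while $x^2$ is the initial listing of the second sequence and $\sigma'=\sigma$. Next, $x^2$ runs through its listings. Finally, $\sigma'$ runs through $\sigma\eta_1\cdots\eta_j$ for $j\in[N]$. Every step changes at most $k$ observations.

The permutations $\sigma$ and $\sigma\eta$ are independent and uniform, also conditionally on the two sequences. The four end tables of these sequences are independent as well. By Lemma~\ref{l:join}, the ends of the new sequence are thus independent with law $\pi$.

The first stage visits $u$ only if the first sequence visits $u_{V_1}$, the second starts at $u_{V_2}$, and $\sigma$ joins the two corresponding listings to $u$. By Lemma~\ref{l:join}, this has probability at most $\rho_1\pi(u)$. In the same way, the second stage contributes at most $\rho_2\pi(u)$. Each of the $N$ tables of the third stage has law $\pi$, because $\sigma\eta_1\cdots\eta_j$ is uniform and independent of the listings.
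\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(i)]
By Lemma~\ref{l:routing}, it suffices to show that every fiber of $c$-bounded format has an $(\cO(1),\nu^{\cO(1)})$-routing. We use induction on $|V|$. If $\Delta$ is irreducible, then any two variables of $U$ are nested, and Proposition~\ref{p:nested} applies. Otherwise, write $V=V_1\cup V_2$ as above. Induced subcomplexes of $\Delta_{V_i}$ are induced subcomplexes of $\Delta$, so $(\Delta_{V_i},U\cap V_i)$ has no conflict. The induction hypothesis and Proposition~\ref{p:glue} give the claim.
\end{proof}

\section{Constructing bottlenecks on fibers}

Suppose that $\{X,Y\}$ is a conflict, witnessed by the subcomplex $\Delta_W$. If all variables outside $W$ get a single level, then $\Delta$ and $\Delta_W$ have the same fibers. Moreover, $\Delta_W$ has at most $f$ facets. Until the proof of Theorem~\ref{t:main}(ii), we therefore assume that $\Delta$ is irreducible and that $U=\{X,Y\}$ is not nested. In particular, $\Delta$ is not a simplex. Single levels are only a convenience, since adding unused levels does not change a fiber.

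We first bring $\Delta$ into a normal form with one new variable for each facet. Let $\Theta$ be the set of facets of $\Delta$. Let $\Delta^*$ be the simplicial complex on $\Gamma=\{X,Y\}\sqcup\Theta$ generated by the sets
\[
F^*=(F\cap\{X,Y\})\cup(\Theta\setminus\{F\}),\qquad F\in\Theta.
\]

\begin{lemma}\label{l:normal}
Every variable of $\Delta$ lies in at least two facets. Every fiber of $\Delta^*$ with level sets $(L^*_\gamma)_{\gamma\in\Gamma}$ becomes a fiber of $\Delta$ after renaming cells and adding zero cells. In that fiber, $Z\in V$ has the levels $\prod_{F\not\ni Z}L^*_F$, with an additional factor $L^*_Z$ if $Z\in\{X,Y\}$.
\end{lemma}
\begin{proof}
If $Z$ lay in a single facet $F$, then $V=F\cup(V\setminus\{Z\})$ would show that $\Delta$ is reducible. Next, for $F\in\Theta$, the non-empty set $C_F=V\setminus F$ is connected in the graph of $\Delta$. Indeed, a partition $C_F=T_1\sqcup T_2$ into non-empty parts with no edge between them would make $\Delta$ reducible with $V_i=F\cup T_i$. Put also $C_X=\{X\}$ and $C_Y=\{Y\}$. No facet is contained in another one, so
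\[
F^*=\{\gamma\in\Gamma:C_\gamma\cap F\neq\emptyset\}.
\]

We store a copy of the value of $\gamma$ in every variable of $C_\gamma$. That is, we set $L_Z=\prod_{\gamma:Z\in C_\gamma}L^*_\gamma$ and define an injection $\iota:L^*_\Gamma\to L_V$ by $\iota(s)_Z=(s_\gamma)_{\gamma:Z\in C_\gamma}$. Two cells agree on $F^*$ if and only if their images agree on $F$. So two tables lie in the same fiber of $\Delta^*$ if and only if their images lie in the same fiber of $\Delta$.

It remains to see that a table $u$ with the margins of such an image is supported on $\iota(L^*_\Gamma)$. For an edge $\{Z,Z'\}\subseteq C_\gamma$, the margin $u_{\{Z,Z'\}}$ vanishes wherever the copies of $\gamma$ in $Z$ and $Z'$ differ. Since $u\ge0$ and $C_\gamma$ is connected, all copies of $\gamma$ agree in every cell of the support of $u$.
\end{proof}

Below, at most two variables in $\Theta$ get three levels and the others at most two. By Lemma~\ref{l:normal}, each $Z\notin\{X,Y\}$ then has at most $\frac94\cdot2^{f-2}<2^f$ levels, so the format is $2^f$-bounded.

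\begin{prop}\label{p:nonadjacent}
Suppose that $\{X,Y\}\notin\Delta$. For every odd $n\ge3$, the complex $\Delta$ has a fiber of $0/1$ tables of $2^f$-bounded format, with $n\le N\in\cO(n)$ and $D\in\cO(n^2)$, that has an $n2^{-n/4}$-bottleneck.
\end{prop}
\begin{proof}
By Lemma~\ref{l:normal}, we may work with $\Delta^*$. Let $\Theta_X$ and $\Theta_Y$ be the sets of facets that contain $X$ and $Y$ respectively. They are disjoint, and each has at least two elements. Choose distinct $F_1,F_2\in\Theta_X$ and give them the levels $\ZZ/3\ZZ$. All other variables in $\Theta$ get the levels $\{0,1\}$, and $X$ and $Y$ get the levels $[n]$. Let
\[
\Sigma=\{s\in L^*_\Theta: s_{F_2}-s_{F_1}\in\{0,1\}\}.
\]
Reading $s_{F_2}-s_{F_1}$ as the integer $0$ or $1$, we call $s\in\Sigma$ \emph{even} or \emph{odd} according to the parity of the sum of this integer and all binary entries of $s$.

For $s\in\Sigma$ and $F\in\Theta$, exactly one other element $s^F\in\Sigma$ agrees with $s$ outside the coordinate $F$, and it has the opposite parity. The edges $\{s,s^F\}$ turn $\Sigma$ into the product of a hexagon and a cube, which is connected. The components of the subgraph formed by the edges with $F\in\Theta_X$ are called \emph{$X$-blocks}, and \emph{$Y$-blocks} are defined likewise. An $X$-block has $6\cdot2^{|\Theta_X|-2}\ge6$ elements and a $Y$-block has $2^{|\Theta_Y|}\ge4$ elements. If $b$ is the total number of blocks of both kinds, then $|\Sigma|\ge24$ gives
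\[
\chi:=\frac{|\Sigma|}2-b\ge\Big(\frac12-\frac16-\frac14\Big)|\Sigma|\ge2.
\]

Let $\cF$ be the set of tables $u(x,y,s)$ that are supported on $[n]\times[n]\times\Sigma$ and satisfy, for all $x,y\in[n]$ and $s\in\Sigma$,
\begin{equation}\label{e:fiber}
\begin{aligned}
u(x,+,s)+u(x,+,s^F)&=1&&\text{for }F\in\Theta_X,\\
u(+,y,s)+u(+,y,s^F)&=1&&\text{for }F\in\Theta_Y,\\
u(+,+,s)+u(+,+,s^F)&=n&&\text{for all other }F\in\Theta.
\end{aligned}
\end{equation}
Here, $+$ stands for summation over an index. For tables with this support, the left-hand sides are exactly the entries of the margins $u_{F^*}$ that are not identically zero. The support condition is itself a condition on margins, because $F_1,F_2\in F^*$ for $F\in\Theta_Y$. So $\cF$ is a fiber of $\Delta^*$, once we know that it is not empty.

We count its elements. Summing over $x$ or $y$ shows that the last equation of~\eqref{e:fiber} holds for all $F\in\Theta$. As $\Sigma$ is connected, there is a number $a=a(u)\in\{0,\dots,n\}$ such that $u(+,+,s)$ equals $a$ for even $s$ and $n-a$ for odd $s$. The first equation says that each $X$-block has an $a$-element subset of $[n]$ such that $u(\cdot,+,s)$ is the indicator of this subset for the even $s$ of the block, and of its complement for the odd $s$. The second equation says the same about $Y$-blocks and $u(+,\cdot,s)$. These $b$ subsets can be chosen freely. Given them, each slice $u(\cdot,\cdot,s)$ is the matrix of an arbitrary bijection between two prescribed sets, of size $a$ for even $s$ and of size $n-a$ for odd $s$. Thus all tables are $0/1$, we have $N=n|\Sigma|/2$, and the number of tables with $a(u)=a$ is
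\begin{equation}\label{e:count}
\binom na^{b}\big(a!\,(n-a)!\big)^{|\Sigma|/2}=n!^{|\Sigma|/2}\binom na^{-\chi}.
\end{equation}

By~\eqref{e:count}, the set $\cS=\{u\in\cF:a(u)<n/2\}$ contains half of the fiber. Fix a vector $m$ and consider the tables $u\in\cS$ with $u+m\in\cF\setminus\cS$, assuming that there is one. The number $d=a(u+m)-a(u)$ depends only on $m$.

If $d\le n/4$, then all these tables satisfy $n/4<a(u)<n/2$. In this range, $\binom na\ge(n/a)^a\ge2^{n/4}$. Comparing~\eqref{e:count} with its value at $a=0$, we see that they make up a fraction of at most $n2^{-n/4}$ of $\cF$.

If $d>n/4$, fix an odd $s$. The slice $m(\cdot,\cdot,s)$ has entries in $\{0,\pm1\}$ and sum $-d$. So there are $d$ cells of this slice in which all the tables in question have a one. A uniform bijection between two sets of size $j$ contains $d$ prescribed pairs with probability at most $(j-d)!/j!\le1/d!$ if $j\ge d$, and never if $j<d$. Conditioning on $a$ and the $b$ subsets shows that the fraction is at most $1/d!\le2^{1-d}\le n2^{-n/4}$.
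\end{proof}

\begin{example}\label{ex:fourcycle}
For the four-cycle $[12][23][34][14]$ with $X=1$ and $Y=3$, the construction gives $4n\times6\times9n\times6$ tables of sample size $12n$. Here $|\Sigma|=24$, and there are four $X$-blocks and six $Y$-blocks. The statistic $a$ has probability proportional to $\binom na^{-2}$, so the two phases $a=0$ and $a=n$ carry almost all the mass. Small moves have to pass through the exponentially unlikely values near $n/2$. Large moves can jump over them, but are almost never applicable.
\end{example}

For an adjacent conflict, the fibers can express arbitrary systems of $0/1$ equations. In contrast to~\cite{DO-slim}, we need $0/1$ tables in order to control the hypergeometric weights.

\begin{lemma}\label{l:universal}
Suppose that $\{X,Y\}\in\Delta$. Let $E$ be a $0/1$ matrix with $d$ columns, $\ell$ ones, and no zero row or column. Let $e$ be a vector such that $\Xi=\{\xi\in\{0,1\}^d:E\xi=e\}$ is non-empty. Then an injective affine map, computable in polynomial time, sends $\Xi$ onto a fiber of $\Delta$. This fiber consists of $0/1$ tables of $2^f$-bounded format, with $\ell\le N\in\cO(\ell)$ and $D\in\cO(\ell^2)$.
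\end{lemma}
\begin{proof}
We build a simple bipartite graph on $X$-nodes and $Y$-nodes and prescribe, at each node, how many incident edges get each of the colours $1,2,3$.

For each entry $E_{ji}=1$, take two $X$-nodes $x_{ji}$ and $\bar x_{ji}$. For each column $i$, order its $X$-nodes cyclically so that unbarred and barred nodes alternate. After each of them insert a new $Y$-node, joined to this node and to the next one. This yields an even cycle for each column. A $Y$-node that follows an unbarred node must see the colours $1$ and $3$, and one that follows a barred node must see $2$ and $3$. For each row $j$, add a $Y$-node $y_j$ joined to all $x_{ji}$ and a $Y$-node $\bar y_j$ joined to all $\bar x_{ji}$. At $y_j$, exactly $e_j$ edges must have colour $1$ and the others colour $2$. At $\bar y_j$, the colours $1$ and $2$ exchange their roles. Every $X$-node has degree three and must see each colour once. The graph has $6\ell$ edges.

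In a valid colouring, the edges of colour $3$ form a perfect matching of each of the $d$ cycles. There are two choices per cycle, and they determine all other colours. If every $X$-node of cycle $i$ is matched to its successor, put $\xi_i=1$. Then the edges $x_{ji}y_j$ have colour $1$ and the edges $\bar x_{ji}\bar y_j$ have colour $2$. Otherwise put $\xi_i=0$, in which case these two colours are exchanged. The conditions at $y_j$ and $\bar y_j$ both say that $(E\xi)_j=e_j$. So the valid colourings correspond to the elements of $\Xi$.

Record a colouring as the $0/1$ table $w(x,y,k)$ that indicates whether $xy$ is an edge of colour $k$. These tables form a fiber $\cG$ of three-way tables with all two-way margins fixed, where the margin $w(x,y,+)$ is the biadjacency matrix $H(x,y)$ of the graph. Each entry of $w$ is $0$, $\xi_i$, or $1-\xi_i$ for some $i$, and every $i$ occurs. So $\xi\mapsto w$ is injective and affine.

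Let $\Theta'\neq\emptyset$ be the set of facets that contain both $X$ and $Y$, and give the other variables in $\Theta$ a single level. Some facet contains $X$ but not $Y$, and some facet contains $Y$ but not $X$. Hence $\Delta^*$ induces the boundary of a simplex on $\{X,Y\}\cup\Theta'$. Let the levels of $X$ and $Y$ be the nodes of the graph, let one variable of $\Theta'$ be the colour, and let the others form a binary string $\omega$. Define
\[
\hat w(x,y,k,\omega)=\begin{cases}w(x,y,k)&\text{if $\omega$ has an even number of ones},\\H(x,y)-w(x,y,k)&\text{otherwise.}\end{cases}
\]
The $0/1$ tables $\hat w$ with $w\in\cG$ all have the same margins. Conversely, consider any table with these margins. Summing out one entry of $\omega$ gives $H(x,y)$, so the table equals $\hat w$, where $w$ is its slice at $\omega=0$. The three remaining margins, taken at $\omega=0$, show that $w\in\cG$. So $\{\hat w:w\in\cG\}$ is a fiber of $\Delta^*$, and Lemma~\ref{l:normal} completes the proof.
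\end{proof}

\begin{prop}\label{p:adjacent}
Suppose that $\{X,Y\}\in\Delta$. For every $n\ge2$, the complex $\Delta$ has a fiber of $0/1$ tables of $2^f$-bounded format, with $n\le N\in\cO(n)$ and $D\in\cO(n^2)$, that has a $(2/3)^n$-bottleneck.
\end{prop}
\begin{proof}
Let $\Xi$ consist of the arrays $\xi\in\{0,1\}^{n\times3}$ whose row sums satisfy $a_i+a_{i+1}=3$ for all $i<n$. Injective affine maps preserve bottlenecks. By Lemma~\ref{l:universal}, it thus suffices to find a bottleneck of $\Xi$.

The numbers of arrays with $a_1=0,1,2,3$ are $1,3^n,3^n,1$. So $\cS=\{\xi\in\Xi:a_1\le1\}$ is half of $\Xi$. Fix $m$, and let $\xi\in\cS$ with $\xi+m\in\Xi\setminus\cS$. If $m$ raises $a_1$ by at least two, then $\xi$ is the array with $a_1=0$ or $\xi+m$ is the array with $a_1=3$. This leaves at most two choices for $\xi$. Otherwise, $m$ raises $a_1$ from $1$ to $2$. Then every row of $m$ is non-zero and prescribes at least one entry of the same row of $\xi$. This excludes at least one of the three possibilities for each row. In both cases, there are at most $2^n\le(2/3)^n|\Xi|$ choices for $\xi$.
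\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(ii)]
Propositions~\ref{p:nonadjacent} and~\ref{p:adjacent} give, for every large odd $n$, a fiber of $0/1$ tables of $2^f$-bounded format with $n\le N\in\cO(n)$, $D\in\cO(n^2)$, and an $n2^{-n/4}$-bottleneck. By Lemma~\ref{l:bottleneck}, every fiber walk on it has $\tmix\ge2^{n/4}/(16n)$. This is at least $e^{\epsilon N}$ for a suitable $\epsilon>0$ and all large $n$.
\end{proof}

\begin{remark}\label{r:statedependent}
The same fibers defeat local chains that inspect the current table before they choose a move. Let $P$ be any chain with stationary distribution $\pi$, reversible or not, that changes at most $k$ observations per step. Its steps lie in a set of at most $D^{2k}$ vectors, so a $\delta$-bottleneck gives $\Phi\le2D^{2k}\delta$. The mixing time is therefore exponential in $N$ as long as $k\in o(N/\log N)$.
\end{remark}

We return to general $\Delta$ and $U$. A complex is \emph{decomposable} if it is a simplex, or if it is reducible with decomposable parts $\Delta_{V_1}$ and $\Delta_{V_2}$.

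\begin{cor}\label{c:decomposable}
Let all variables have arbitrarily many levels. If $\Delta$ is decomposable, then the Metropolis walk with any minimal Markov basis mixes to the hypergeometric distribution in time polynomial in $N+D$ on all fibers. Otherwise, there are fibers with $N\to\infty$ and $D\in\cO(N^2)$ on which every fiber walk needs time exponential in $N$.
\end{cor}
\begin{proof}
If all variables of a complex are pairwise nested, then a variable in the fewest facets lies in a facet that contains every variable. So the complex is a simplex, and the converse is clear. Hence $(\Delta,V)$ has no conflict if and only if all irreducible induced subcomplexes are simplices. For a reducible complex, each irreducible induced subcomplex lies in $\Delta_{V_1}$ or in $\Delta_{V_2}$. By induction, the condition is thus equivalent to decomposability.
\end{proof}

\begin{cor}\label{c:uniform}
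If $\Delta$ is irreducible, then Theorem~\ref{t:main} also holds for the uniform distribution. Part (ii) does so for every $\Delta$.
\end{cor}
\begin{proof}
Lemma~\ref{l:routing} and Proposition~\ref{p:nested} cover the uniform distribution, and the two distributions coincide on the fibers of part (ii).
\end{proof}

\section{Sampling without moves}

It remains to compare fiber walks with arbitrary algorithms. A table $u$ is the table of counts of exactly $N!/u!$ sequences of cells. To sample from the hypergeometric distribution, it therefore suffices to draw a uniform sequence of $N$ cells with the given margins. We do so by dynamic programming. The condition that makes this possible is the one that defines hierarchical queries in database theory, and our recursion follows the evaluation of such queries~\cite{DaSu}.

Let $\cH$ be a finite family of subsets of $V=U\cup B$, each with a prescribed margin, and let $\cH_Z$ be the subfamily of the members that contain $Z$. We call $\cH$ \emph{laminar on $U$} if, for any $Z,Z'\in U$, the families $\cH_Z$ and $\cH_{Z'}$ are disjoint or one contains the other. For $\beta\in\NN^{L_B}$, fix a sequence in $L_B$ with table of counts $\beta$. Let $\Lambda(\beta)$ be the number of its extensions to a sequence in $L_V$ that has all prescribed margins. This number does not depend on the chosen sequence.

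\begin{lemma}\label{l:dp}
Fix $c$ and a family $\cH$ that is laminar on $U$. Given $N$ and margins of sample size at most $N$ in a $c$-bounded format, all numbers $\Lambda(\beta)$ with $\|\beta\|_1\le N$ can be computed in time polynomial in $N+D$. If $\Lambda(\beta)>0$, a uniform extension can be drawn in expected polynomial time.
\end{lemma}
\begin{proof}
There are at most $(N+1)^{|L_B|}$ vectors $\beta$, which is polynomially many, and $\Lambda(\beta)\le D^N$ has polynomially many digits. We use induction on $|U|$. A member of $\cH$ that is contained in $B$ imposes a condition on $\beta$ alone. We check these conditions and discard these members. This settles the case $U=\emptyset$.

Otherwise, choose $X\in U$ with $\cH_X$ maximal under inclusion. Let $U_1=\{Z\in U:\cH_Z\subseteq\cH_X\}$ and $U_2=U\setminus U_1$. Since $\cH$ is laminar on $U$, no member meets both $U_1$ and $U_2$. If $U_2\neq\emptyset$, the extensions to $U_1$ and to $U_2$ are two independent smaller problems. Their counts multiply, and we sample from them independently.

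If $U_2=\emptyset$, then every remaining member contains $X$. For $x\in L_X$, consider the problem on $V\setminus\{X\}$ with the members $F\setminus\{X\}$, whose margins are the slices of the given margins at $x$. Its family is laminar on $U\setminus\{X\}$, so its counts $\Lambda_x$ are available by induction. Sorting the observations by their level of $X$ gives
\[
\frac{\Lambda(\beta)}{\beta!}=\sum_{\sum_x\beta_x=\beta}\ \prod_{x\in L_X}\frac{\Lambda_x(\beta_x)}{\beta_x!}.
\]
This is an iterated convolution of at most $D$ arrays of polynomial size, which we compute in exact arithmetic. To sample, draw the vectors $\beta_x$ one after another from the partial convolutions, so that $(\beta_x)_x$ has probability proportional to its summand. Then assign levels of $X$ uniformly subject to these counts, and apply the induction hypothesis for each $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sampling}]
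For (i), we use induction on $|V|$. If $\Delta$ is reducible, its two parts have no adjacent conflict. We sample from $\cF_1$ and $\cF_2$ independently and join the results with a uniform $\sigma\in G$. The outcome has law $\pi$ by Lemma~\ref{l:join}. If $\Delta$ is irreducible, then any two variables of $U$ in a common facet are nested, so the family of facets is laminar on $U$. We draw $\beta$ with $\|\beta\|_1=N$ with probability proportional to $\Lambda(\beta)N!/\beta!$, and then a uniform extension by Lemma~\ref{l:dp}. Its table of counts has law $\pi$.

For (ii), we reduce from the exact cover problem, which is NP-complete~\cite{Karp}. It asks whether $E'\xi=\one$ has a $0/1$ solution, where $E'$ is a given $0/1$ matrix without zero columns. Let $E$ arise from $E'$ by appending a column of ones. The $0/1$ solutions of $E\xi=\one$ are the exact covers and one trivial solution, which uses only the new column. Apply Lemma~\ref{l:universal} to the subcomplex that witnesses the adjacent conflict, and let $u$ be the table of the trivial solution. The hypergeometric distribution on its fiber is uniform, and $N+D$ is polynomial in the size of $E'$.

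Run the supposed algorithm on $u$, stop it after eight times the bound on its expected running time, and accept if it has returned a table of the fiber other than $u$. Without an exact cover, we never accept. With one, we accept with probability at least $\frac12-\frac14-\frac18$. Hence exact cover lies in $\mathrm{RP}$.
\end{proof}

\begin{example}
The following table lists the worst-case behaviour of some familiar models under the hypergeometric distribution, for a sufficiently large bound $c$. The second and third rows differ by a single interaction between the two bounded variables.
\begin{center}
\medskip
\begin{tabular}{llll}
$\Delta$&$U$&best fiber walk&sampling\\\hline
$[12][13][23]$&$\{1\}$&polynomial&polynomial\\
$[12][23][34][14][24]$&$\{1,3\}$&polynomial&polynomial\\
$[12][23][34][14]$&$\{1,3\}$&exponential&polynomial\\
$[12][23][34][14]$&$\{1,2\}$&exponential&NP-hard\\
$[12][13][23]$&$\{1,2\}$&exponential&NP-hard
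\end{tabular}
\end{center}
\end{example}

\begin{thebibliography}{99}

\bibitem{BKKPS} M.~Bria\'nski, M.~Kouteck\'y, D.~Kr\'al', K.~Pek\'arkov\'a, and F.~Schr\"oder, \emph{Characterization of matrices with bounded Graver bases and depth parameters and applications to integer programming}, arXiv:2202.05299.

\bibitem{CDGJM} M.~Cryan, M.~Dyer, L.~A.~Goldberg, M.~Jerrum, and R.~Martin, \emph{Rapidly mixing Markov chains for sampling contingency tables with a constant number of rows}, SIAM J. Comput. \textbf{36} (2006), 247--278.

\bibitem{DaSu} N.~Dalvi and D.~Suciu, \emph{The dichotomy of conjunctive queries on probabilistic structures}, Proceedings of PODS 2007, 293--302.

\bibitem{DO-complexity} J.~A.~De Loera and S.~Onn, \emph{The complexity of three-way statistical tables}, SIAM J. Comput. \textbf{33} (2004), 819--836.

\bibitem{DO-slim} J.~A.~De Loera and S.~Onn, \emph{All linear and integer programs are slim 3-way transportation programs}, SIAM J. Optim. \textbf{17} (2006), 806--821.

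\bibitem{DO-markov} J.~A.~De Loera and S.~Onn, \emph{Markov bases of three-way tables are arbitrarily complicated}, J. Symbolic Comput. \textbf{41} (2006), 173--181.

\bibitem{DS} P.~Diaconis and B.~Sturmfels, \emph{Algebraic algorithms for sampling from conditional distributions}, Ann. Statist. \textbf{26} (1998), 363--397.

\bibitem{Dobra} A.~Dobra, \emph{Markov bases for decomposable graphical models}, Bernoulli \textbf{9} (2003), 1093--1108.

\bibitem{DoS} A.~Dobra and S.~Sullivant, \emph{A divide-and-conquer algorithm for generating Markov bases of multi-way tables}, Comput. Statist. \textbf{19} (2004), 347--366.

\bibitem{DJM} M.~Dyer, M.~Jerrum, and H.~M\"uller, \emph{On the switch Markov chain for perfect matchings}, J. ACM \textbf{64} (2017), Article 12.

\bibitem{Eng} A.~Engstr\"om, \emph{Expanders from Markov bases}, arXiv:1505.02948.

\bibitem{FQW} W.~Fu, Q.~Qin, and G.~Wang, \emph{Spectral gap for the binary fixed-margin swap chain}, arXiv:2606.22636.

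\bibitem{HAT} H.~Hara, S.~Aoki, and A.~Takemura, \emph{Running Markov chain without Markov basis}, arXiv:1109.0078.

\bibitem{HiS} C.~J.~Hillar and S.~Sullivant, \emph{Finite Gr\"obner bases in infinite dimensional polynomial rings and applications}, Adv. Math. \textbf{229} (2012), 1--25.

\bibitem{HS} S.~Ho\c{s}ten and S.~Sullivant, \emph{A finiteness theorem for Markov bases of hierarchical models}, J. Combin. Theory Ser. A \textbf{114} (2007), 311--321.

\bibitem{JS} M.~Jerrum and A.~Sinclair, \emph{Approximating the permanent}, SIAM J. Comput. \textbf{18} (1989), 1149--1178.

\bibitem{Karp} R.~M.~Karp, \emph{Reducibility among combinatorial problems}, Complexity of Computer Computations, Plenum, 1972, 85--103.

\bibitem{KLO} M.~Kouteck\'y, A.~Levin, and S.~Onn, \emph{A parameterized strongly polynomial algorithm for block structured integer programs}, arXiv:1802.05859.

\bibitem{Lauritzen} S.~L.~Lauritzen, \emph{Graphical models}, Oxford University Press, 1996.

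\bibitem{LPW} D.~A.~Levin, Y.~Peres, and E.~L.~Wilmer, \emph{Markov chains and mixing times}, American Mathematical Society, 2009.

\bibitem{MS} B.~Morris and A.~Sinclair, \emph{Random walks on truncated cubes and sampling 0-1 knapsack solutions}, SIAM J. Comput. \textbf{34} (2004), 195--226.

\bibitem{OpenAI} OpenAI, \emph{Exact uniform sampling of contingency tables with arbitrary margins}, preprint, 2026, \url{https://github.com/openai/math}.

\bibitem{SS} F.~Santos and B.~Sturmfels, \emph{Higher Lawrence configurations}, J. Combin. Theory Ser. A \textbf{103} (2003), 151--164.

\bibitem{Simper} M.~Simper, \emph{Random transpositions on contingency tables}, arXiv:2208.10700.

\bibitem{SW} C.~Stanley and T.~Windisch, \emph{Heat-bath random walks with Markov bases}, arXiv:1605.08386.

\bibitem{W} T.~Windisch, \emph{Rapid mixing and Markov bases}, arXiv:1505.03018.

\end{thebibliography}

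\end{document}
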